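# FIXED-DOMAIN ASYMPTOTICS FOR MULTIPLICATIVE MATÉRN FIELDS ON A TILTED GRID

Claude

*Autonomous unpublished manuscript*

Loh [*Ann. Statist.* **33** (2005) 2344–2394] showed that a regular grid of $N$ sites carries Fisher information of order $N^{1-1/d}$ on each correlation parameter of a once differentiable multiplicative Matérn field on $[0,1]^d$. This article asks what happens when the grid is turned away from the coordinate axes. The smoothness is arbitrary but known, and $d\ge2$. If the rotation is badly approximable or uniformly random, the rescaled eigenvalues of the covariance matrix follow a one-sided stable law in the limit, and the information is asymptotic to an explicit multiple of $N/\log N$. If $d=2$ and the angle is $cN^{-1/2}$ with $0<c\le1$, the whole information matrix is of order $N$, which no design can exceed. In both cases the maximum likelihood estimator over a compact rectangle is asymptotically normal at the corresponding rates.

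**1. Introduction.** A common model for the output of a computer experiment is the multiplicative Matérn field proposed by Stein [11]. It is the mean-zero Gaussian field $X(x)$, $x\in[0,1]^d$, with

$$\operatorname{Cov}(X(x),X(y))=\int_{\mathbb R^d}e^{i\xi'(x-y)}f(\xi)\,d\xi,\qquad f(\xi)=\phi^d\prod_{t=1}^d g_{\theta_t}(\xi_t),\tag{1}$$

where $g_\theta(x)=(\theta^2+x^2)^{-\alpha-1/2}$. We take $\alpha>0$ to be known and $\phi,\theta_1,\dots,\theta_d$ to be unknown positive constants.

The classical fixed-domain results for (1) concern grids parallel to the axes, on which the covariance matrix is a Kronecker product. For $\alpha=1/2$, Ying [14] proved that maximum likelihood is consistent and asymptotically normal, and van der Vaart [13] proved efficiency when $d=2$. For $\alpha=3/2$, Loh [9] found the determinant and inverse of the covariance matrix on a grid of $N=n^d$ sites. He showed that the information is of order $N$ for $\phi$ and of order $N/n$ for each $\theta_t$. He also showed that $\phi$ can be estimated consistently with misspecified $\theta_t$, and that a sieve maximum likelihood estimator of all the parameters is consistent if $d\ge3$. The general infill theory of Castruccio [5] covers other designs. It requires the spectral density to decay at the same rate in all directions, and so excludes (1).

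The model (1) depends on the choice of axes, as Stein [12] has emphasized, but nothing obliges the experimenter to lay the grid along them. Rotated grids have been proposed as designs because of their projection properties, by Beattie and Lin [2] and He [8] among others. We ask how much of the theory in [9] is due to the alignment. For an orthogonal matrix $Q$, let the field be observed on

$$D_n=n^{-1}Q\mathbb Z^d\cap[0,1]^d,\qquad d\ge2.\tag{2}$$

This set has $|D_n|=N(1+O(1/n))$ elements, where $N=n^d$. We write $\tilde X_n$ for the vector of observations and $\Sigma=\Sigma_{\phi,\theta}$ for its covariance matrix. Two kinds of rotation are considered.

CONDITION A. The matrix $Q$ is random (possibly degenerate) and independent of $X$. For some constant $c_0$ and every box $R=\prod_t[-r_t,r_t]$,

$$E\,\#\{v\in Q\mathbb Z^d\cap R:v\ne0\}\le c_0|R|.\tag{3}$$

CONDITION B. Here $d=2$, and $Q=Q_n$ is the rotation through an angle $\psi_n$ with $n\psi_n\to c\in(0,1]$.

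REMARK. Call a fixed $Q$ badly approximable if $\delta=\inf_{k\in\mathbb Z^d\setminus\{0\}}\prod_t|(Qk)_t|>0$. Such a $Q$ satisfies Condition A, because a box of volume less than $\delta$ contains at most one lattice point. For $d=2$ this covers every angle whose tangent has bounded partial quotients, such as $30^\circ$. Algebraic examples in higher dimensions are given in [1].

Condition A also holds for Haar distributed $Q$. Indeed, $\pi(r)=P(rQe_1\in R)$ is nonincreasing, so $\sum_{k\ne0}\pi(|k|)\le C\int_0^\infty\pi(r)r^{d-1}dr\le C'|R|$. Under Condition A, the Fisher information is computed given $Q$, and limits of functions of $Q$ are limits in probability. Condition B includes the angle $\arctan(1/n)$ of [2].

For $d=2$ the picture is as follows. The first row is the result of [9] for $\alpha=3/2$. The other two are proved here for every $\alpha$.

| Angle | Order of information on $\theta_t$ | Error in $\phi$ when $\theta$ is misspecified |
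|---|---|---|
| $0$ | $N^{1/2}$ | $O_p(N^{-1/2})$ |
| $c/n$, $0<c\le1$ | $N$ | in general does not vanish |
| badly approximable or uniform | $N/\log N$ | in general of order $1/\log N$ |

Thus a tilt that moves each site by about one grid spacing at most gives the parametric rate $N^{1/2}$ for $\theta_t$, where the aligned grid gives $N^{1/4}$. A typical larger tilt loses a logarithm.

Without the Kronecker structure we work with the aliased spectral density. Under Condition A we show that the frequencies aliased with a typical frequency add up as if they formed a Poisson process. Poisson limits for lattice points near the coordinate hyperplanes were obtained by Dolgopyat and Fayad [6] and Björklund and Gorodnik [3], who average over the lattice. Here the lattice may be fixed, and only its translation is random. We also use two classical devices: products of functions with separated frequencies, as in Halász [7], and the variational treatment of Christoffel functions, as in Máté, Nevai and Totik [10].

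Section 2 finds the limit law of the aliased spectral density. Theorem 1 in Section 3 deduces the eigenvalue distribution, the determinant and the trace of the inverse of $\Sigma$. Theorems 2 and 3 in Section 4 give the Fisher information under Conditions A and B. Section 5 treats Loh's estimator of $\phi$, and Section 6 treats maximum likelihood. Four technical lemmas are collected in Appendix A.

**2. The aliased spectral density.** Put $\beta=\alpha+1/2$, $a=1/(2\beta)$ and $L=\log N$. The letter $C$ denotes constants that do not depend on $n$ or on the value taken by $Q$.

The lattice dual to that of (2) is $\Lambda^*=2\pi nQ\mathbb Z^d$, which has covolume $V=(2\pi)^dN$. For a $\Lambda^*$-periodic function $H$, let $\langle H\rangle$ be its mean over a period. For an integrable function $h$, let $[h](\xi)=\sum_{\gamma\in\Lambda^*}h(\xi+\gamma)$. We call the points $\xi+\gamma$ the aliases of $\xi$. Define the vector $e_\xi=(e^{i\xi'x})_{x\in D_n}$ and the matrix $T(H)=\langle He_\xi e_\xi^*\rangle$. Then

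$$\langle[h]\rangle=V^{-1}\int h,\qquad T([h])=V^{-1}\int h(\xi)e_\xi e_\xi^*\,d\xi,\qquad T(1)=I.\tag{4}$$

Next define

$$\nu(\xi)=\prod_{t=1}^d(\theta_t^2+\xi_t^2)^{1/2},\qquad M=\frac{(d-1)!\,\pi^dN}{L^{d-1}},\qquad w=\Big(\frac M\nu\Big)^{2\beta},\qquad G=[w].\tag{5}$$

It follows that

$$\Sigma=\kappa_nT(G),\qquad\kappa_n=\phi^dVM^{-2\beta}.\tag{6}$$

The function $w$, and hence also $G$, satisfies

$$w(\xi+h)\le C(1+|h|)^{2\beta d}w(\xi)\qquad\forall\,\xi,h\in\mathbb R^d.\tag{7}$$

We need some volumes. By induction on $k$,

$$\Big|\Big\{\eta\in\mathbb R^k:\prod_{t\le k}(\theta_t^2+\eta_t^2)^{1/2}\le y\Big\}\Big|\sim\frac{2^ky(\log y)^{k-1}}{(k-1)!}\qquad\text{as }y\to\infty,\tag{8}$$

and the left-hand side is at most $Cy(1+\log_+y)^{k-1}$ for all $y>0$. Taking $k=d$ shows that the image of $V^{-1}d\xi$ under $\nu/M$ tends to Lebesgue measure on $(0,\infty)$.

Let $z(\xi)=M^{-1}\prod_{t\ge2}(\theta_t^2+\xi_t^2)^{1/2}$, so that $w=g_{\theta_1}(\xi_1)z^{-2\beta}$. Taking $k=d-1$ shows that

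$$\text{the image of }LV^{-1}d\xi\text{ under }(\xi_1,z)\text{ tends to }\tfrac12(d-1)\,dx\,dz.\tag{9}$$

The upper bound also shows that $q=\min(1,w)$ satisfies $\int q\le CV$ and

$$V^{-1}\int_{r\le|\xi_t|\le r'}q(\xi)\,d\xi\le\frac CL\log\frac{1+r'}{1+r}\qquad\forall\,0\le r<r',\ 1\le t\le d.\tag{10}$$

Let $S$ be a positive stable random variable of index $a$, normalized so that

$$Ee^{-sS}=\exp\{-\Gamma(1-a)s^a\},\qquad ES^{-p}=\frac{\Gamma(1+p/a)}{\Gamma(1+p)\,\Gamma(1-a)^{p/a}}\quad(p>-a).\tag{11}$$

Finally, let $G^\circ=G-w$, $U=e^{\sqrt L}$ and $\mathcal R_K=\{\xi:|\xi_1|\le K,\ K^{-1}\le z(\xi)\le K\}$. The set $\mathcal R_K$ covers only a fraction $O(1/L)$ of a period, but it is where the information on $\theta_1$ lies.

PROPOSITION 1. *Suppose Condition A holds. Then for bounded continuous functions $k$ and every $K>1$:*

(a) $\langle k(G)\rangle\to Ek(S)$;

(b) $\displaystyle\frac LV\int_{\mathcal R_K}k(\xi_1,z,G^\circ)\,d\xi\to\frac{d-1}2\int_{-K}^K\int_{1/K}^KEk(x,z,S)\,dz\,dx.$

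PROOF. Fix $s>0$ and put $p=1-e^{-sw}\le Cq$. For $r\ge0$ let

$$G_r=[\,w\,\mathcal I\{|\xi_1|>r\}\,],\qquad y(r)=\langle e^{-sG_r}\rangle,$$

where $\mathcal I$ is the indicator function. By (4) and (10),

$$0\le y(r')-y(r)\le\frac CL\log\frac{1+r'}{1+r}\qquad\forall\,r<r'.\tag{12}$$

We work on the event $\Omega_n$ of Lemma A.1, whose probability tends to one.

STEP 1. Partition $\mathbb R^d$ into cells whose sides are intervals $[\sinh(j/L),\sinh((j+1)/L))$, $j\in\mathbb Z$. On each cell $w$ and $p$ vary by a factor $1+O(1/L)$. A cell with center $\zeta$ has sides of order $(1+|\zeta_t|)/L$. Call a cell regular if it meets $\{M/L\le\nu\le N^2\}$. By (8), the other cells contribute $o(V)$ to $\int p$.

For a regular cell $B$ with center $\zeta$, put $r=r_B=(1+|\zeta_1|)U^2$. We claim that

$$\frac1{|B|}\int_Be^{-sG_{r}}=y(|\xi_1|)+O(L^{-1/2})\qquad\forall\,\xi\in B.\tag{13}$$

Let $B'$ be the union of $\lceil LU\rceil$ consecutive translates of $B$ along the first axis. Each translation $h$ has length $O(r/U)$. It therefore changes $w$ by a factor $1+O(1/U)$ at points whose first coordinate exceeds $r/2$ in modulus. Hence

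$$(1-C/U)\,G_{2r}(\xi+h)\le G_r(\xi)\le(1+C/U)\,G_{r/2}(\xi+h).$$

The box $B'$ has volume at least $C^{-1}UNL^{-2d}$. By Lemma A.1(c), the mean over $B'$ of any periodic function with values in $[0,1]$ is within $O(1/L)$ of its mean over a period. So the left-hand side of (13) lies between $y(r/2)-O(1/L)$ and $y(2r)+O(1/L)$. Now (12) gives (13).

STEP 2. By (3), almost surely distinct points of $\Lambda^*$ have distinct first coordinates. For almost every $\xi$ we may therefore order the aliases by the modulus of their first coordinate. The identity $1-\prod_i(1-p_i)=\sum_ip_i\prod_{j>i}(1-p_j)$ and (4) give

$$1-y(r)=V^{-1}\int_{|\xi_1|>r}p(\xi)\exp\{-sG_{|\xi_1|}(\xi)\}\,d\xi.\tag{14}$$

On a regular cell $B$, replacing $G_{|\xi_1|}$ by $G_{r_B}$ changes the exponential by at most

$$C\sum_{\gamma\ne0}q(\xi+\gamma)\,\mathcal I\{|\xi_1|<|\xi_1+\gamma_1|\le r_B\}.$$

Apply Lemma A.1(a) on each dyadic block, noting that $q$ varies by a bounded factor there. The expected total change in (14) is $O(L^{-1/2})$. By (10), the cells cut by $|\xi_1|=r$ are negligible. Writing $\mu(r)=V^{-1}\int_{|\xi_1|>r}p$, we conclude from (13) that

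$$\sup_{r\ge0}\Big|1-y(r)+\int_r^\infty y(x)\,d\mu(x)\Big|\to0$$

in probability. The function $e^{-\mu}$ solves this integral equation exactly. Since $\mu(0)$ is bounded, Gronwall's inequality gives $y(0)-e^{-\mu(0)}\to0$. By (8),

$$\mu(0)\to\int_0^\infty\{1-\exp(-sx^{-2\beta})\}\,dx=\Gamma(1-a)s^a.$$

So the Laplace transforms converge, and (a) follows.

STEP 3. Every cell $B$ that meets $\mathcal R_K$ is regular for large $n$. On such a cell, $G^\circ-G_{r_B}$ involves only aliases with $\gamma\ne0$ and $|\xi_1+\gamma_1|\le CU^2$. The blocks that meet $\mathcal R_K$ have total volume $O(V/L)$. Hence Lemma A.1(a) shows that the mean of $|e^{-sG^\circ}-e^{-sG_{r_B}}|$ over $\mathcal R_K$ has expectation $O(L^{-1/2})$.

By (12) and (13), the mean of $e^{-sG_{r_B}}$ over each of these cells is $y(0)+O(L^{-1/2})$. Consider a subset of $\mathcal R_K$ on which $(\xi_1,z)$ ranges over a fixed rectangle. By (9), the cells that meet its boundary have relative volume $o(1)$. So the mean of $e^{-sG^\circ}$ over the subset tends to $Ee^{-sS}$. Together with (9), this gives (b). This proves Proposition 1. □

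**3. Determinant and inverse.** On the aligned grid with $\alpha=3/2$, Theorem 5 of [9] yields

$$N^{-1}\log|\Sigma|=-3\log N+d\log\{(2+\sqrt3)\pi\phi/3\}+o(1).$$

After tilting, an iterated logarithm appears, and Euler's constant $\gamma_E$ takes the place of the algebraic constant.

THEOREM 1. *Suppose Condition A holds. Then the empirical distribution of the eigenvalues of $\Sigma/\kappa_n$ converges weakly, in probability, to the law of $S$. Moreover,*

$$\frac1N\log|\Sigma|=-2\alpha\log N+d\log(2\pi\phi)+(2\alpha+1)\log\frac{\Gamma(1-a)(\log N)^{d-1}}{(d-1)!\,\pi^d}+2\alpha\gamma_E+o_p(1)$$

*and*

$$\frac{\kappa_n}N\operatorname{tr}\Sigma^{-1}\to\frac{\Gamma(2\alpha+2)}{\Gamma(1-a)^{2\alpha+1}}.$$

PROOF. Let $\mathcal A_n=\{\xi:\min_t|\xi_t|\le U\}$. For fixed $h$, we have $w(\zeta+h)=w(\zeta)(1+O(1/U))$ uniformly over $\zeta\notin\mathcal A_n$. Using (7) on $\mathcal A_n$, we obtain

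$$|G(\xi+h)-G(\xi)|\le C_h\{G(\xi)/U+[w\mathcal I_{\mathcal A_n}](\xi)\}.$$

By (4) and (10), $\langle\min(1,[w\mathcal I_{\mathcal A_n}])\rangle\le CL^{-1/2}$.

Let $\xi$ be uniform on a period. By Proposition 1(a), $G(\xi)$ is tight in $(0,\infty)$. Lemma A.3(b) holds along arbitrary sequences of frequencies and rotations. Applying it with constant limits $H=H'$, we see that for each $u\ge0$,

$$N^{-1}e_\xi^*T(G+u)^{-1}e_\xi-\{G(\xi)+u\}^{-1}\to0\qquad\text{in probability}.$$

Both terms are at most $C/G(\xi)$ by Lemma A.3(a), and $\langle G^{-2}\rangle=O_p(1)$ by Lemma A.2. Since $\operatorname{tr}A=\langle e_\xi^*Ae_\xi\rangle$ for every matrix $A$, it follows that

$$N^{-1}\operatorname{tr}\{T(G)+u\}^{-1}\to E(S+u)^{-1}\qquad\forall\,u\ge0.$$

The values $u>0$ give the weak convergence. The value $u=0$ gives the last assertion, by (11), and shows that the logarithm is uniformly integrable near zero.

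For $u\ge1$, Lemma A.3(a), (4) and (8) give

$$N^{-1}\operatorname{tr}[T(G)\{T(G)+u\}^{-1}]\le C\langle\min(1,G/u)\rangle\le CV^{-1}\int\min(1,w/u)\le Cu^{-a}.$$

So the logarithm is also uniformly integrable near infinity. Therefore $N^{-1}\log|\Sigma|=\log\kappa_n+E\log S+o_p(1)$. Differentiating (11) at $p=0$ gives $E\log S=(2\alpha+1)\log\Gamma(1-a)+2\alpha\gamma_E$. This proves Theorem 1. □

**4. Fisher information.** For an integrable function $b$, let $W(b)$ be the operator on $L^2[0,1]$ with kernel $(2\pi)^{-1}\int b(x)e^{ix(y-y')}dx$. Write $W_\theta=W(g_\theta)$. Up to a constant, this is the covariance operator of the one-dimensional Matérn process. For real $b$ and $b'$ bounded in modulus by $C(1+x^2)^{-1}g_\theta(x)$, define

$$\Phi_\theta(b)=(d-1)\sin(\pi a)\int_0^\infty\operatorname{tr}\{(W_\theta+u)^{-1}W(b)\}\,u^{a-1}du,$$

$$\Psi_\theta(b,b')=(d-1)\sin(\pi a)\int_0^\infty\operatorname{tr}\{(W_\theta+u)^{-1}W(b)(W_\theta+u)^{-1}W(b')\}\,u^{a-1}du.$$

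The next proof shows that these integrals converge. If $b$ is strictly of one sign, then $W(b)$ is definite. In that case $\Phi_\theta(b)$ has the sign of $b$, and $\Psi_\theta(b,b)>0$.

Let $\mathcal M$ be the linear span of the products $\prod_{t\in A}\rho_t(\xi_t)$, where $A\subset\{1,\dots,d\}$ is nonempty and each $\rho_t$ is real, even, continuous and $O((1+x^2)^{-1})$. For $m\in\mathcal M$, let $m_t$ be the sum of the terms with $A=\{t\}$. Write $\Sigma(m)=\int mf\,e_\xi e_\xi^*\,d\xi$.

PROPOSITION 2. *Suppose Condition A holds. Then for $m,m'\in\mathcal M$,*

$$\frac LN\operatorname{tr}\{\Sigma^{-1}\Sigma(m)\}\to\sum_{t=1}^d\Phi_{\theta_t}(m_tg_{\theta_t}),$$

$$\frac LN\operatorname{tr}\{\Sigma^{-1}\Sigma(m)\Sigma^{-1}\Sigma(m')\}\to\sum_{t=1}^d\Psi_{\theta_t}(m_tg_{\theta_t},m'_tg_{\theta_t}).$$

PROOF. We treat both limits at once by also allowing $m'=1$. In that case we put $m_1'=1$ and $\iota=1$; otherwise $\iota=0$. By linearity and symmetry, we may assume that $m$ is a single product with $1\in A$. Write $g=g_{\theta_1}$, $W=W_{\theta_1}$ and $G'=[m'w]$. By (4) and (6),

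$$\frac LN\operatorname{tr}\{\Sigma^{-1}\Sigma(m)\Sigma^{-1}\Sigma(m')\}=\frac LV\int m(\xi)w(\xi)k_n(\xi)\,d\xi,\tag{15}$$

where $k_n(\xi)=N^{-1}e_\xi^*T(G)^{-1}T(G')T(G)^{-1}e_\xi$. Since $|G'|\le CG$, Lemma A.3(a) gives

$$|k_n|\le C/G,\qquad|mwk_n|\le C(1+\xi_1^2)^{-1}w/G.\tag{16}$$

We first bound the part of (15) outside $\mathcal R_K$, using the dyadic blocks $\Delta_l$ and the constant $\delta$ of Appendix A. There are three kinds of block.

- The blocks with $2^{l_1}>N^\delta$ contribute $O(LN^{-2\delta})$, because $\int w/G=V$.
- On blocks with $2^{|l|}<M$, we have $w/G\le1\le Cq$.
- On the remaining blocks, Lemma A.2 gives $\int_{\Delta_l}w/G\le O_p(1)\int_{\Delta_l}q$, uniformly in $l$.

A block that meets the complement of $\mathcal R_K$ lies in the complement of $\mathcal R_{K/C}$. So the part in question is at most

$$o(1)+O_p(1)\,\frac LV\int_{\mathcal R_{K/C}^c}(1+\xi_1^2)^{-1}\min(1,z^{-2\beta})\,d\xi.$$

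By (8) and (9), this is negligible as $n\to\infty$ and then $K\to\infty$.

Now let $\xi$ be uniform on $\mathcal R_K$. By (8), $\min_{t\ge2}|\xi_t|>U$ with probability tending to one. By Lemma A.1(a), $\sum_{\gamma\ne0}(w\mathcal I_{\mathcal A_n})(\xi+\gamma)\to0$ in probability. By Proposition 1(b), $G^\circ(\xi)$ is tight in $(0,\infty)$.

Take any sequence of rotations and frequencies along which the first two properties hold and $(\xi_1,z,G^\circ)\to(x,z,s)$ with $0<s<\infty$. The aliases in $\mathcal A_n$ with $\gamma\ne0$ remain negligible after a fixed shift, by (7). Outside $\mathcal A_n$, a fixed shift changes $w$ by a factor $1+o(1)$, and $m'=\iota+o(1)$. Hence, for every $h$,

$$G(\xi+h)\to z^{-2\beta}g(x+h_1)+s,\qquad G'(\xi+h)\to z^{-2\beta}(m_1'g)(x+h_1)+\iota s.$$

These limits depend only on $h_1$. With $\varepsilon_x(y)=e^{ixy}$, Lemma A.3(b) shows that $mwk_n\to m_1(x)k(x,sz^{2\beta})$, where

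$$k(x,u)=g(x)\big(\varepsilon_x,\ (W+u)^{-1}\{W(m_1'g)+\iota u\}(W+u)^{-1}\varepsilon_x\big).$$

The function $k$ is continuous for $u>0$. By Lemma A.3(a), $|k(x,u)|\le Cg(x)/\{g(x)+u\}\le C\min(1,u^{-1})$.

It follows that the bounded quantity $mwk_n-m_1(\xi_1)k(\xi_1,G^\circ z^{2\beta})$ tends to zero in probability. We apply Proposition 1(b) and let $K\to\infty$. Then (15) converges to

$$\frac{d-1}2\int_{\mathbb R}\int_0^\infty m_1(x)\,Ek(x,Sz^{2\beta})\,dz\,dx=\frac{d-1}2\,aES^{-a}\int_0^\infty\int_{\mathbb R}m_1(x)k(x,u)\,dx\,u^{a-1}du,$$

and the integrals converge absolutely. Finally, $\int m_1g\,\varepsilon_x\varepsilon_x^*\,dx=2\pi W(m_1g)$, and $aES^{-a}=\sin(\pi a)/\pi$ by (11). This proves Proposition 2. □

Let $\mathbf I_n$ be the Fisher information matrix for $(\phi,\theta_1,\dots,\theta_d)$. Write $\dot g_\theta=\partial g_\theta/\partial\theta$ and $J(\theta)=\Psi_\theta(\dot g_\theta,\dot g_\theta)/2$.

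THEOREM 2. *Suppose Condition A holds. Then $0<J(\theta_t)<\infty$, $(\mathbf I_n)_{\phi\phi}=d^2|D_n|/(2\phi^2)$, and for $s\ne t$,*

$$\frac{\log N}N(\mathbf I_n)_{\theta_t\theta_t}\to J(\theta_t),\qquad\frac{\log N}N(\mathbf I_n)_{\theta_s\theta_t}\to0,\qquad\frac{\log N}N(\mathbf I_n)_{\phi\theta_t}\to\frac d{2\phi}\Phi_{\theta_t}(\dot g_{\theta_t}).$$

PROOF. The entries of $\mathbf I_n$ are $\frac12\operatorname{tr}(\Sigma^{-1}\partial\Sigma\,\Sigma^{-1}\partial'\Sigma)$, where $\partial$ and $\partial'$ are partial derivatives. We have $\partial_\phi\Sigma=(d/\phi)\Sigma$. Also $\partial_{\theta_t}\Sigma=\Sigma(m)$ with $m=-2\beta\theta_t/(\theta_t^2+\xi_t^2)\in\mathcal M$. Since $\dot g_\theta<0$, Theorem 2 follows from Proposition 2. □

REMARK. The limits do not depend on $Q$, but some arithmetic condition is necessary. Suppose $kQ$ is an integer matrix for some positive integer $k$. Then $\Lambda^*$ contains $2\pi nk\mathbb Z^d$, so $\int(w/G)\,d\xi_2\cdots d\xi_d\le(2\pi nk)^{d-1}$ for every $\xi_1$. Now (15) and (16), which hold for every $Q$, give $(\mathbf I_n)_{\theta_1\theta_1}=O(n^{d-1})$. Such rational rotations are dense in the orthogonal group.

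We turn to Condition B. For $\omega\in(0,2\pi)^2$, put

$$\mathcal E_t=\sum_{k\in\mathbb Z}|\omega_t+2\pi k|^{-2\beta},\qquad v(\theta)=\frac1{2\pi}\int g_\theta=\frac{\Gamma(\alpha)\,\theta^{-2\alpha}}{2\sqrt\pi\,\Gamma(\alpha+1/2)},$$

$$F_{\phi,\theta}(\omega)=\phi^2\big[\mathcal E_1\mathcal E_2+c^{2\alpha}\{v(\theta_1)\mathcal E_1+v(\theta_2)\mathcal E_2\}\big].\tag{17}$$

When $\alpha=3/2$, we have $\mathcal E_t=(2+\cos\omega_t)/\{48\sin^4(\omega_t/2)\}$ and $v(\theta)=1/(4\theta^3)$.

THEOREM 3. *Suppose Condition B holds. Then*

$$\frac1N\mathbf I_n\to\mathbf I=\frac1{8\pi^2}\int_{(0,2\pi)^2}(\nabla\log F_{\phi,\theta})(\nabla\log F_{\phi,\theta})'\,d\omega,$$

*where the gradient is taken in $(\phi,\theta_1,\theta_2)$. The matrix $\mathbf I$ is positive definite.*

PROOF. We prove a little more. Let each of $\Sigma_1,\Sigma_2$ be either $\Sigma_{\tilde\phi,\tilde\theta}$ for some parameter value, or a first partial derivative of $\Sigma_{\phi,\theta}$. Let $F_1,F_2$ be obtained from (17) in the same way, and write $F=F_{\phi,\theta}$. We show that

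$$\frac1N\operatorname{tr}(\Sigma^{-1}\Sigma_1\Sigma^{-1}\Sigma_2)\to\frac1{4\pi^2}\int_{(0,2\pi)^2}\frac{F_1F_2}{F^2}\,d\omega.\tag{18}$$

Up to constant factors, the spectral densities involved have the form $b_1(\xi_1)b_2(\xi_2)$, where each $b_t$ is some $g_\theta$ or $\dot g_\theta$. Let $\lambda_t=\lim_{|x|\to\infty}|x|^{2\beta}b_t(x)\in\{0,1\}$ and $G_b=n^{4\beta}[b_1b_2]$. Put $n'=n\cos\psi_n$ and $c_n=n\sin\psi_n$, so that $c_n\to c$.

The aliases of $\xi=nQ\omega$ are the points $(n'p-c_nr,\ c_np+n'r)$ with $p\in\omega_1+2\pi\mathbb Z$ and $r\in\omega_2+2\pi\mathbb Z$. Fix $\omega\in(0,2\pi)^2$ and $h\in\mathbb R^2$. For large $n$, the terms of $G_b(\xi+h)$ fall into three disjoint groups.

The first group has $|c_nr|\le n'|p|/2$ and $|c_np|\le n'|r|/2$. These terms are bounded by $C|pr|^{-2\beta}$, and their sum tends to $\lambda_1\lambda_2\mathcal E_1\mathcal E_2$ by dominated convergence.

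The second group has $|c_nr|>n'|p|/2$. Here the second factor, multiplied by $n^{4\beta}$, is at most $C|p|^{-2\beta}$, while $\sum_r|b_1(n'p-c_nr+h_1)|\le C$. For fixed $p$, all but an arbitrarily small part of the latter sum comes from terms with $n'p-c_nr$ bounded. On those terms the second factor, multiplied by $n^{4\beta}$, tends to $\lambda_2c^{2\beta}|p|^{-2\beta}$.

The third group is symmetric to the second. Hence

$$G_b(\xi+h)=\lambda_1\lambda_2\mathcal E_1\mathcal E_2+\lambda_2P_{1,n}(h_1)+\lambda_1P_{2,n}(h_2)+o(1),\tag{19}$$

where

$$P_{1,n}(x)=c^{2\beta}\sum_{p,r}|p|^{-2\beta}b_1(n'p-c_nr+x),\qquad P_{2,n}(x)=c^{2\beta}\sum_{p,r}|r|^{-2\beta}b_2(c_np+n'r+x).$$

All the bounds are uniform for $\omega$ in compact subsets of $(0,2\pi)^2$.

The functions $P_{t,n}$ are uniformly bounded and uniformly Lipschitz. They have period $2\pi c_n$, and their means tend to $c^{2\alpha}\mathcal E_t(2\pi)^{-1}\int b_t$. Every subsequence therefore has a further subsequence along which they converge to functions of period $2\pi c$ with these means.

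In the notation of Lemma A.3, a harmonic $e^{ijh_t/c}$ acts as translation by $j/c$. For $j\ne0$ this moves the unit square off itself, because $c\le1$. So the operator $\mathcal W$ associated with any subsequential limit of (19) is a multiple of the identity. The multiple is obtained by replacing each $P_{t,n}$ by its limiting mean, which gives (17) or its derivative.

Let $G_0,G_1,G_2$ be the functions of the form $G_b$, with their constant factors, that belong to $\Sigma,\Sigma_1,\Sigma_2$. Lemma A.3(b) now shows that for every $\omega$,

$$k_n=N^{-1}e_\xi^*T(G_0)^{-1}T(G_2)T(G_0)^{-1}e_\xi\to F_2/F^2.$$

The left-hand side of (18) equals $\langle G_1k_n\rangle$, and $|G_1k_n|\le C$ by Lemma A.3(a). On compact sets, $k_n$ and $G_1$ are uniformly bounded. There $G_1$ converges weakly to $F_1$, by (19) with $h=0$, because each term of $P_{t,n}(0)$ oscillates in $\omega_t$ with period $O(1/n)$. This gives (18).

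The functions $\mathcal E_1\mathcal E_2$, $\mathcal E_1$, $\mathcal E_2$ are linearly independent, and $v'<0$. Hence the three partial derivatives of $F$ are linearly independent. This proves Theorem 3. □

REMARK. No design of $N$ sites gives information of larger order. Indeed, $\nabla\log f$ is bounded, so each $\Sigma^{-1}\partial\Sigma$ has bounded eigenvalues.

**5. Estimating the scale parameter.** Fix a possibly incorrect value $\tilde\theta\in(0,\infty)^d$. Maximizing the likelihood in $\phi$ alone gives the estimator of [9], Section 6,

$$\hat\phi_{\tilde\theta}=\{|D_n|^{-1}\tilde X_n'\Sigma_{1,\tilde\theta}^{-1}\tilde X_n\}^{1/d}.$$

On the aligned grid with $\alpha=3/2$ its error is $O_p(1/n)$. This robustness is largely lost after tilting.

THEOREM 4. (a) *Under Condition A,*

$$(\log N)\{(\hat\phi_{\tilde\theta}/\phi)^d-1\}\to\sum_{t=1}^d\Phi_{\tilde\theta_t}(g_{\theta_t}-g_{\tilde\theta_t})$$

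*in probability. The $t$th term has the sign of $\tilde\theta_t-\theta_t$.*

(b) *Under Condition B,*

$$(\hat\phi_{\tilde\theta}/\phi)^2\to\frac1{4\pi^2}\int_{(0,2\pi)^2}\frac{F_{\phi,\theta}}{F_{\phi,\tilde\theta}}\,d\omega$$

*in probability. In particular, $\hat\phi_{\tilde\theta}$ is inconsistent if $\tilde\theta_1-\theta_1$ and $\tilde\theta_2-\theta_2$ are both positive or both negative.*

PROOF. The ratio $\prod_tg_{\theta_t}/g_{\tilde\theta_t}$ is bounded, so the eigenvalues of $\Sigma_{\phi,\tilde\theta}^{-1}\Sigma_{\phi,\theta}$ are bounded. Given $Q$, the variable $(\hat\phi_{\tilde\theta}/\phi)^d$ therefore has variance $O(1/N)$. Its mean is $|D_n|^{-1}\operatorname{tr}(\Sigma_{\phi,\tilde\theta}^{-1}\Sigma_{\phi,\theta})$.

For (a), apply Proposition 2 at the parameter value $(\phi,\tilde\theta)$ with $m=\prod_tg_{\theta_t}/g_{\tilde\theta_t}-1\in\mathcal M$. For (b), apply (18) at the same value, with $\Sigma_1=\Sigma_{\phi,\theta}$ and $\Sigma_2=\Sigma_{\phi,\tilde\theta}$. The statements about signs hold because $g_\theta$ and $v(\theta)$ decrease in $\theta$. This proves Theorem 4. □

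**6. Maximum likelihood estimation.** Fix a compact rectangle in $(0,\infty)^{d+1}$ that contains $(\phi,\theta)$ in its interior. Let $(\hat\phi,\hat\theta)$ maximize the likelihood over this rectangle. No sieve is needed.

THEOREM 5. (a) *Under Condition A,*

$$\Big(\sqrt N(\hat\phi-\phi),\ \sqrt{N/\log N}\,(\hat\theta-\theta)\Big)\to N_{d+1}\Big(0,\ \operatorname{diag}\Big\{\frac{2\phi^2}{d^2},\frac1{J(\theta_1)},\dots,\frac1{J(\theta_d)}\Big\}\Big)$$

*in distribution.*

(b) *Under Condition B, $\sqrt N(\hat\phi-\phi,\ \hat\theta-\theta)\to N_3(0,\mathbf I^{-1})$ in distribution.*

PROOF. Given $Q$, the vector $Z=\Sigma^{-1/2}\tilde X_n$ is standard normal.

We begin with (b). Apply Lemma A.4 with $\tau=(\tilde\phi,\tilde\theta)$, $B_n(\tau)=\Sigma^{-1/2}\Sigma_\tau\Sigma^{-1/2}$, $b_n=N$ and $r_n=0$. The norm conditions hold because the ratio of the two spectral densities is bounded away from zero and has bounded derivatives in $\tau$. By (18), $N^{-1}\operatorname{tr}\{B_n(\tau)-I\}^2$ tends to the mean of $(F_\tau/F-1)^2$. This is positive unless $\tau=(\phi,\theta)$, by the linear independence noted above. Theorem 3 supplies the remaining condition.

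For (a), take $\tau=\tilde\theta$, $b_n=N/L$ and $B_n(\tau)=\Sigma^{-1/2}\Sigma_{\phi,\tau}\Sigma^{-1/2}$. Then

$$B_n-I=\Sigma^{-1/2}\Sigma(m)\Sigma^{-1/2},\qquad m=\prod_tg_{\tau_t}/g_{\theta_t}-1.$$

The function $m$ and its derivatives in $\tau$ are bounded in modulus by multiples of $\bar m=\sum_t(1+\xi_t^2)^{-1}$. Splitting them into positive and negative parts shows that $B_n-I$ and its derivatives have trace norm at most $C\operatorname{tr}\{\Sigma^{-1}\Sigma(\bar m)\}$. This is $O_p(b_n)$ by Proposition 2. The same proposition gives

$$b_n^{-1}\operatorname{tr}\{B_n(\tau)-I\}^2\to\sum_t\Psi_{\theta_t}(g_{\tau_t}-g_{\theta_t},\ g_{\tau_t}-g_{\theta_t}),$$

which is positive for $\tau\ne\theta$.

By equicontinuity, it suffices to have this last limit on a countable dense set of $\tau$. We may therefore pass to a subsequence along which these limits and those of Theorem 2 hold almost surely, and then condition on $Q$.

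First let $\tilde\phi$ range over $(0,\infty)$, and put $Y(\tau)=Z'\{B_n(\tau)^{-1}-I\}Z$. For given $\tau$, the likelihood is maximized when

$$(\tilde\phi/\phi)^d=\{|Z|^2+Y(\tau)\}/|D_n|.\tag{20}$$

Up to a term free of $\tau$, minus twice the profile log-likelihood is $\log|B_n|+Y+r_n$, where

$$r_n=|D_n|\log(1+Y/|Z|^2)-Y.$$

The proof of Lemma A.4 shows that $Y=O_p(b_n)$ in $C^2$. Also $|Z|^2/|D_n|=1+O_p(N^{-1/2})$. Hence $r_n=O_p(b_n^2/N+b_nN^{-1/2})=o_p(b_n)$ in $C^2$. Since $Y(\theta)=0$, we also have $\nabla r_n(\theta)=O_p(b_nN^{-1/2})=o_p(b_n^{1/2})$. So Lemma A.4 applies with $\mathbf J=\operatorname{diag}\{J(\theta_t)\}$.

It follows that $Y(\hat\theta)=O_p(b_n|\hat\theta-\theta|)=o_p(N^{1/2})$. By (20),

$$(\hat\phi/\phi)^d=|Z|^2/|D_n|+o_p(N^{-1/2}).$$

In particular, the constraint on $\tilde\phi$ is inactive with probability tending to one.

Every fixed linear combination of the matrices $N^{-1/2}I$ and $b_n^{-1/2}\partial_tB_n(\theta)$ has operator norm tending to zero. The corresponding centered quadratic forms in $Z$ are therefore jointly asymptotically normal. The covariance between the first form and the $t$th of the others is $2(Nb_n)^{-1/2}\operatorname{tr}\partial_tB_n(\theta)=O(L^{-1/2})$. This proves Theorem 5. □

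## APPENDIX A

For a vector $l$ of $d$ nonnegative integers, put $|l|=\sum_tl_t$ and define the dyadic block

$$\Delta_l=\{\xi:2^{l_t}\le1+|\xi_t|<2^{l_t+1},\ 1\le t\le d\}.$$

On $\Delta_l$, $\nu$ is of order $2^{|l|}$. Let $\Omega_n$ be the event that $\prod_t|v_t|\ge L^{-d}$ for all nonzero $v\in Q\mathbb Z^d$ with $\max_t|v_t|\le N^3$.

LEMMA A.1. *Suppose Condition A holds.*

(a) *For every block $\Delta$, every $t$ and all $0\le r<r'$,*

$$E\int_\Delta\sum_{\gamma\in\Lambda^*\setminus\{0\}}q(\xi+\gamma)\,\mathcal I\{r\le|\xi_t+\gamma_t|\le r'\}\,d\xi\le\frac{C|\Delta|}L\Big(1+\log\frac{1+r'}{1+r}\Big).$$

(b) $P(\Omega_n)\ge1-C/L$.

(c) *On $\Omega_n$, let $B$ be any box parallel to the axes, with sides at most $N^3$ and volume at least $VL^{d^2}$. Then $[\mathcal I_B]=V^{-1}|B|\{1+O(1/L)\}$ uniformly.*

PROOF. (a) The set $\Delta_k\cap(\Delta_l-\gamma)$ has volume at most $C\prod_t2^{\min(k_t,l_t)}$. It is empty unless $\gamma$ lies in a symmetric box of volume $C\prod_t2^{\max(k_t,l_t)}$. By (3),

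$$E\sum_{\gamma\ne0}|\Delta_k\cap(\Delta_l-\gamma)|\le C|\Delta_k||\Delta_l|/V.$$

Multiply by $\sup_{\Delta_l}q$, sum over the blocks $\Delta_l$ that meet the slab, and use (10).

(b) Consider a point with $\max_t|v_t|\le N^3$ and $\prod_t|v_t|<L^{-d}$. Increase the moduli of its coordinates, keeping them at most $N^3$, until their product is $L^{-d}$. Then round each up to a power of two. This shows that all such points lie in a union of $O(L^{d-1})$ symmetric boxes of volume $O(L^{-d})$. Now apply (3).

(c) Apply the diagonal map that makes $\Lambda^*$ unimodular and turns $B$ into a cube. The cube has side $\ell\ge L^d$. On $\Omega_n$, every nonzero vector of the image lattice has length at least $1/L$.

By Minkowski's second theorem [4], the product of the successive minima of a unimodular lattice is bounded by a constant depending only on $d$. So the last minimum, and hence the diameter of the Voronoi cell, is $O(L^{d-1})$. Any translate of the cube therefore contains $\ell^d\{1+O(L^{d-1}/\ell)\}$ lattice points. □

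LEMMA A.2. *Suppose Condition A holds. There are $\delta>0$ and random variables $\Xi_n=O_p(1)$ such that, on $\Omega_n$ and for large $n$,*

$$\langle G^{-2}\rangle\le\Xi_n,\qquad\int_{\Delta_l}G^{-2}\le\Xi_n|\Delta_l|\quad\text{whenever }2^{|l|}\ge M\text{ and }2^{l_1}\le N^\delta.$$

PROOF. Every frequency has an alias of length $O(n)$, so $G\ge C^{-1}L^{-2\beta(d-1)}$. It will therefore suffice to consider the integers $i$ with $0\le i\le d\log_2L$. For each such $i$, put $m=\lceil\log_2M\rceil+i$.

Choose a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-2,2]$ and Fourier transform supported in $[-1,1]$. Let $h_k(\xi)=\prod_t\chi(2^{-k_t}\xi_t)$, so that $h_k\ge\mathcal I_{\Delta_k}$.

With $y_t=2^{k_t}/(1+|\xi_t|)$, we have $h_k\le C\prod_ty_t^{2\beta}\min(y_t,1/y_t)^{2\beta}$. Summing geometric series gives

$$\sum_{|k|=m}h_k\le C(2^m/\nu)^{2\beta}\le C2^{2\beta i}w.\tag{21}$$

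By Poisson summation, $[h_k]$ is a trigonometric polynomial. Its frequencies are the points $x\in n^{-1}Q\mathbb Z^d$ in the box $R_k=\prod_t[-2^{-k_t},2^{-k_t}]$, and its coefficients are $O(2^{|k|}/V)$.

Fix an integer $J_0>8\beta$ and put $\delta=1/\{4d(J_0+1)\}$. For $1\le j\le J_0$, let $u^j\in(0,1)^d$ have coordinate sum one and first coordinate $j/(J_0+1)$. Define

$$Y_{ij}=\sum_{k\in\mathcal K_{ij}}[h_k],\qquad\mathcal K_{ij}=\{k:|k|=m,\ \max_t|k_t-mu^j_t|\le\delta m\}.$$

The size of $\mathcal K_{ij}$ is of order $L^{d-1}$. Hence $\mu_{ij}=\langle Y_{ij}\rangle\ge C^{-1}2^i$.

Let $\sigma_{ij}^2=\langle(Y_{ij}-\mu_{ij})^2\rangle$. Parseval's identity and (3) give

$$E\sigma_{ij}^2\le C\frac{4^m}{V^2}\sum_{k,k'\in\mathcal K_{ij}}N|R_k\cap R_{k'}|\le C\frac{2^m}N\sum_{k,k'\in\mathcal K_{ij}}2^{-\sum_t|k_t-k_t'|/2}\le C2^i.$$

Therefore $\Xi=\sum_{i,j}2^{-3i/2}\sigma_{ij}^2$ has bounded expectation.

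A nonzero frequency $x$ of $(Y_{ij}-\mu_{ij})^2$ satisfies $|x_t|\le2\cdot2^{-m(u^j_t-\delta)}$ for all $t$. On $\Omega_n$ it also satisfies $\prod_t|x_t|\ge L^{-d}/N$. For large $n$ these inequalities imply

$$2^{-m(u_1^j+d\delta)}\le|x_1|\le2^{-m(u_1^j-d\delta)}.$$

In the same way, for $l$ as in the statement, a nonzero frequency of $[h_l]$ has $|x_1|\ge C^{-1}L^{-2d}N^{-\delta}$.

These $J_0+1$ ranges for $|x_1|$ are separated by ratios that tend to infinity. So a sum of frequencies, one taken from each factor, vanishes only if every term vanishes. Consequently, for $H=1$ and for $H=[h_l]$,

$$\Big\langle H\prod_j(Y_{ij}-\mu_{ij})^2\Big\rangle=\langle H\rangle\prod_j\sigma_{ij}^2.$$

By (21), there is a constant $c_1>0$ such that $G<c_12^{-2\beta i}$ forces $Y_{ij}<\mu_{ij}/2$ for every $j$. Thus

$$\langle H\,\mathcal I\{G<c_12^{-2\beta i}\}\rangle\le\langle H\rangle\prod_j\frac{4\sigma_{ij}^2}{\mu_{ij}^2}\le\langle H\rangle\,(C\,\Xi\,2^{-i/2})^{J_0}.$$

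Multiply by $2^{4\beta i}$ and sum over $i$. Since $J_0>8\beta$, this gives $\langle HG^{-2}\rangle\le C(1+\Xi)^{J_0}\langle H\rangle$. The lemma follows from (4), because $\int h_l\le C|\Delta_l|$. □

For a bounded function $H$ on $\mathbb R^d$, let $\mathcal W(H)$ be the operator on $L^2([0,1]^d)$ defined by

$$(u,\mathcal W(H)u)=(2\pi)^{-d}\int H|\hat u|^2,\qquad\hat u(h)=\int u(x)e^{-ih'x}dx.$$

LEMMA A.3. *Let $Q_n$ be arbitrary orthogonal matrices. Let $H_n$ be positive $\Lambda^*$-periodic functions that satisfy (7) with a common constant.*

(a) *For all $\xi$, $e_\xi^*T(H_n)^{-1}e_\xi\le CN/H_n(\xi)$. Similarly, $(1,\mathcal W(H)^{-1}1)\le C/H(0)$ if $H$ satisfies (7) and is bounded away from zero and infinity.*

(b) *Let $H_n'$ be real and $\Lambda^*$-periodic, with $|H_n'|\le CH_n$. Suppose that $H_n(\xi_n+h)\to H(h)$ and $H_n'(\xi_n+h)\to H'(h)$ for every $h$, where $H$ is bounded away from zero and infinity. Then*

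$$N^{-1}e_{\xi_n}^*T(H_n)^{-1}T(H_n')T(H_n)^{-1}e_{\xi_n}\to\big(1,\ \mathcal W(H)^{-1}\mathcal W(H')\mathcal W(H)^{-1}1\big).$$

PROOF. After conjugating by a diagonal unitary matrix, we may take $\xi=\xi_n=0$. Write $T=T(H_n)$, $e=e_0$ and $\mathcal F=Q_n[-\pi n,\pi n]^d$. For a finitely supported function $b$ on $n^{-1}Q_n\mathbb Z^d$, put $\hat b(h)=N^{-1}\sum_xb(x)e^{-ih'x}$. If $b$ is supported on $D_n$, then

$$b^*Tb=N(2\pi)^{-d}\int_{\mathcal F}H_n|\hat b|^2.$$

For $u\in C_c^\infty(\mathbb R^d)$, let $u_n$ be its restriction to the lattice. By Poisson summation, $\hat u_n\to\hat u$ pointwise, and $|\hat u_n(h)|\le C_k(1+|h|)^{-k}$ on $\mathcal F$ for every $k$. Together with (7), this justifies each passage to the limit below.

Let $v\in C_c^\infty(\mathbb R^d)$ equal one on the unit cube. For $b$ supported on $D_n$, we have $e^*b=\sum_x\overline{v_n(x)}\,b(x)$. Parseval's identity and the Cauchy–Schwarz inequality then give

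$$e^*T^{-1}e=\sup_b\frac{|e^*b|^2}{b^*Tb}\le N(2\pi)^{-d}\int_{\mathcal F}\frac{|\hat v_n|^2}{H_n}.\tag{22}$$

By (7), this proves the first part of (a). The second part is proved in the same way.

For (b), let $u_0=\mathcal W(H)^{-1}1$, and let $v_0$ be the inverse Fourier transform of $H\hat u_0$. Then $v_0=1$ on the cube, and $(2\pi)^{-d}\int|\hat v_0|^2/H=(1,u_0)$. We can approximate $v_0$ in $L^2$ by functions $v$ as above. Hence (22) gives

$$\limsup_nN^{-1}e^*T^{-1}e\le(1,u_0).$$

Now let $u$ be smooth with support in the open cube, and put $b_n=T^{-1}e$. Expanding the square,

$$\limsup_nN^{-1}(b_n-u_n)^*T(b_n-u_n)\le(1,u_0)-2\operatorname{Re}(1,u)+(u,\mathcal W(H)u).$$

The right-hand side equals $(u-u_0,\mathcal W(H)(u-u_0))$, which can be made arbitrarily small. Since $-CT\le T(H_n')\le CT$, we may replace $b_n$ by $u_n$ in $N^{-1}b_n^*T(H_n')b_n$ with an arbitrarily small asymptotic error. Finally, $N^{-1}u_n^*T(H_n')u_n\to(u,\mathcal W(H')u)$. Letting $u\to u_0$ proves Lemma A.3. □

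LEMMA A.4. *Let $\tau_0$ be an interior point of a compact rectangle $\Theta$, and let $b_n\to\infty$. Let $B_n(\tau)$ be real symmetric matrices, smooth in $\tau$, with $B_n(\tau_0)=I$ and $B_n\ge C^{-1}I$. Assume the following.*

(i) *$B_n-I$ and each of its derivatives have operator norm $O(1)$ and trace norm $O(b_n)$, uniformly on $\Theta$.*

(ii) *For each $\tau\ne\tau_0$, $b_n^{-1}\operatorname{tr}\{B_n(\tau)-I\}^2$ has a positive limit.*

(iii) *The matrix with entries $(2b_n)^{-1}\operatorname{tr}\{\partial_sB_n(\tau_0)\,\partial_tB_n(\tau_0)\}$ tends to a positive definite matrix $\mathbf J$.*

*Let $Z$ be standard normal. Let $\hat\tau$ minimize $\log|B_n|+Z'(B_n^{-1}-I)Z+r_n$ over $\Theta$, where $r_n=o_p(b_n)$ in $C^2(\Theta)$ and $\nabla r_n(\tau_0)=o_p(b_n^{1/2})$. Then*

$$b_n^{1/2}(\hat\tau-\tau_0)=\tfrac12b_n^{-1/2}\,\mathbf J^{-1}\big(Z'\partial_tB_n(\tau_0)Z-\operatorname{tr}\partial_tB_n(\tau_0)\big)_t+o_p(1),$$

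*and this converges in distribution to $N(0,\mathbf J^{-1})$.*

PROOF. The matrix $A_n=B_n^{-1}-I$ also satisfies the bounds in (i). So $Z'A_nZ-\operatorname{tr}A_n$ and each of its derivatives have variance $O(b_n)$, uniformly on $\Theta$. By the Sobolev embedding theorem, this function is $O_p(b_n^{1/2})$ in $C^2(\Theta)$.

The criterion is therefore $\mathcal D_n+o_p(b_n)$ in $C^2(\Theta)$, where $\mathcal D_n=\log|B_n|+\operatorname{tr}A_n$. The function $\mathcal D_n$ is $O(b_n)$ in $C^3(\Theta)$ and vanishes at $\tau_0$.

The eigenvalues of $B_n$ lie in a compact subset of $(0,\infty)$, so $\mathcal D_n\ge C^{-1}\operatorname{tr}(B_n-I)^2$. By (ii) and equicontinuity, $\mathcal D_n/b_n$ is eventually bounded away from zero outside any neighborhood of $\tau_0$. Hence $\hat\tau\to\tau_0$ in probability.

The Hessian of $\mathcal D_n$ at $\tau_0$ is $2b_n\{\mathbf J+o(1)\}$. The gradient of the criterion at $\tau_0$ has entries $\operatorname{tr}\partial_tB_n-Z'\partial_tB_nZ+o_p(b_n^{1/2})$. A Taylor expansion of the gradient gives the stated representation.

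The quadratic forms have covariance matrix $4b_n\{\mathbf J+o(1)\}$. Any linear combination of them is a sum of independent chi-squared variables with bounded weights. Lyapunov's theorem completes the proof of Lemma A.4. □
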